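# Multiple-Expert Deferral with Arbitrary Costs: Realizable $\mathcal H$-Consistency and Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning to defer, a model decides for each input whether to predict one of $n$ labels or to call one of $n_e$ experts. A surrogate loss for this task should be realizable $\mathcal H$-consistent and should admit an $\mathcal H$-consistency bound. Mao, Mohri and Zhong (2025) obtained both properties in the single-stage scenario for one loss, the mean absolute error, with a factor $n+n_e$ in the bound. Their two-stage results for more than two experts restrict the costs. We remove all three limitations.

First, we extend the logistic loss and every generalized cross-entropy loss to a realizable $\mathcal H$-consistent deferral surrogate with the bound $\Gamma(t)=\sqrt{2t}$. This holds for arbitrary costs, for any $n$ and $n_e$, and in both scenarios. We show that the earlier single-stage extensions of these losses are not Bayes-consistent for general costs.

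Second, we reduce the linear factor from $n+n_e$ to $2+\varepsilon$. The new loss, like the mean absolute error, is differentiable, takes values in $[0,1]$, and has no spurious local minima in its conditional error. We prove that no such loss achieves a factor below $2$.

## 1. Introduction

A prediction system can often do better by passing some of its inputs to a specialist or to a larger model. In practice, several experts may answer the same input correctly, and each consultation has a price. A theory of *learning to defer with multiple experts* should therefore allow overlapping experts and general costs, and its guarantees should not degrade as experts are added.

The deferral loss is discontinuous, so training relies on a surrogate. Two complementary guarantees justify this substitution. An *$\mathcal H$-consistency bound* (Awasthi et al., 2022) controls the deferral regret by a function $\Gamma$ of the surrogate regret, for every distribution. *Realizable $\mathcal H$-consistency* (Long and Servedio, 2013) ensures that a perfect hypothesis is found whenever the hypothesis set contains one.

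In the *single-stage* scenario, Mozannar et al. (2023) gave a realizable $\mathcal H$-consistent surrogate for one expert. Mao et al. (2024b) proved bounds for it and for its generalized cross-entropy variants when the cost is the error of a deterministic expert. For general costs, their proof covers only the mean absolute error. Mao, Mohri and Zhong (2025), henceforth MMZ, extended this family to several experts and again proved a bound only for the mean absolute error, with $\Gamma(t)=(n+n_e)t$. Can the logistic loss enjoy both guarantees for arbitrary costs? Is the factor $n+n_e$ necessary?

In the *two-stage* scenario with more than two experts, MMZ prove realizable consistency when at most one expert is correct on each example. Their bound requires every $n_e-1$ of the costs to sum to at least $n_e-2$. Can these assumptions be dropped?

We answer all three questions. Section 3 introduces two families of surrogates (Section 3.1), proves their realizable $\mathcal H$-consistency (Section 3.2), and gives bounds that are independent of $n$ and $n_e$ (Section 3.3). Section 4 treats the two-stage scenario, and Section 5 gives faster rates under low noise. Section 6 proves matching lower bounds and shows that a new construction was necessary.

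Table 1 compares the results, and Appendix A discusses related work.

**Table 1.** Guarantees for costs in $[0,1]$. The parameter $q$ is $0$ for the logistic loss and $1$ for the mean absolute error.

| Work | Setting | Costs | Realizable consistency | $\Gamma(t)$ |
|---|---|---|---|---|
| Mao et al. (2024a), $q=0$ | Single-stage | Arbitrary | No | $\sqrt{2(n_e+1)t}$ |
| Montreuil et al. (2026), unit weights | Single-stage | Arbitrary | Not established | $\sqrt{2t}$ |
| Mao et al. (2024b), $q<1$ | One expert | Expert's error | Yes | $\sqrt{2(n+1)^q t}$ |
| MMZ, $q=1$ | Single-stage | Arbitrary | Yes | $(n+n_e)t$ |
| MMZ, $n_e>2$ | Two-stage | Restricted | Yes | $2\sqrt{n_e^q t}$ if $q<1$; $n_e t$ if $q=1$ |
| **This paper, all $q\in[0,1]$** | Both | Arbitrary | Yes | $\sqrt{2t}$ |
| **This paper, gated loss** | Both | Arbitrary | Yes | $(2+\varepsilon)t$ |

## 2. Preliminaries

**Single-stage multiple-expert deferral.** There are $n\ge2$ labels and $n_e\ge1$ experts with costs $c_j(x,y)\in[0,1]$, giving $N=n+n_e$ actions. Define the cost vector $z=z(x,y)\in[0,1]^N$ by
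$$z_i=1_{i\ne y}\quad(i\in[n]),\qquad z_{n+j}=c_j(x,y)\quad(j\in[n_e]).$$
A hypothesis $h$ assigns scores $s=h(x,\cdot)\in\mathbb R^N$ and selects an action $\mathsf h(x)$ of largest score, with a fixed rule for ties. The deferral loss is $\mathsf L_{\rm def}(h,x,y)=z_{\mathsf h(x)}$.

We write $p_i=e^{s_i}/\sum_k e^{s_k}$ and $p_{\max}=\max_i p_i$. The closed probability simplex is $\Sigma$, with vertices $e_1,\dots,e_N$.

**Two-stage multiple-expert deferral.** Here the actions are $N=n_e\ge2$ fixed experts, and $z_j=c_j(x,y)\in[0,1]$. A router $r\in\mathcal R$ incurs the loss $\mathsf L_{\rm tdef}(r,x,y)=z_{\mathsf r(x)}$. The definitions below apply to both scenarios.

**Learning with surrogate losses.** For a loss $\mathsf L$, let $\mathcal E_{\mathsf L}(h)=\mathbb E[\mathsf L(h,x,y)]$, and let $\mathcal E^*_{\mathsf L}(\mathcal H)$ be its infimum over $\mathcal H$. The conditional error is $\mathcal C_{\mathsf L}(h,x)=\mathbb E[\mathsf L(h,x,y)\mid x]$, with infimum $\mathcal C^*_{\mathsf L}(\mathcal H,x)$. The minimizability gap is $\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x[\mathcal C^*_{\mathsf L}(\mathcal H,x)]$. We abbreviate
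$$\operatorname{Reg}_{\mathsf L}(h)=\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)=\mathbb E_x\big[\mathcal C_{\mathsf L}(h,x)-\mathcal C^*_{\mathsf L}(\mathcal H,x)\big].$$

**Definition 2.1.** An *$\mathcal H$-consistency bound* is an inequality $\operatorname{Reg}_{\mathsf L_{\rm def}}(h)\le\Gamma(\operatorname{Reg}_{\mathsf L}(h))$ valid for all $h\in\mathcal H$ and all distributions. Here $\Gamma$ is continuous, concave and non-decreasing, with $\Gamma(0)=0$.

For the set $\mathcal H_{\rm all}$ of all measurable functions, the gaps vanish. A bound then gives *Bayes-consistency*: every minimizing sequence for the surrogate is also minimizing for the deferral loss.

**Definition 2.2.** A distribution is *realizable* if some $h^*\in\mathcal H$ has zero deferral error and, almost surely, a unique action of largest score. A loss is *realizable $\mathcal H$-consistent* if, for every such distribution, $\mathcal E_{\mathsf L}(h_k)\to\mathcal E^*_{\mathsf L}(\mathcal H)$ with $h_k\in\mathcal H$ implies $\mathcal E_{\mathsf L_{\rm def}}(h_k)\to0$.

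The scaling arguments of MMZ also use uniqueness of the largest score. We work with sequences because exact minimizers need not exist.

The set $\mathcal H$ is *closed under scaling* if $th\in\mathcal H$ for all $h\in\mathcal H$ and $t>0$. It is *symmetric and complete* if its $N$ scores are chosen independently from one function class whose values at each $x$ cover $\mathbb R$. We use only the consequence that $\{h(x,\cdot):h\in\mathcal H\}=\mathbb R^N$ for every $x$.

## 3. Single-Stage Multiple-Expert Deferral

### 3.1. New Surrogate Losses

The comp-sum losses (Mao et al., 2023) are $\Psi_q(p_y)$, where $\Psi_0(t)=-\log t$ and $\Psi_q(t)=(1-t^q)/q$ for $q\in(0,1]$. They satisfy $1-t\le\Psi_q(t)\le-\log t$. MMZ extend them to deferral by
$$\mathsf L^{\rm MMZ}_q=\Big[\sum_j c_j+1-n_e\Big]\Psi_q(p_y)+\sum_j(1-c_j)\Psi_q(p_y+p_{n+j}).\tag{1}$$
For $q=1$, this simplifies to $\mathsf L_{\rm mae}=\langle z,p\rangle$.

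We start from a different decomposition of the costs. Let $z_{(1)}\le z_{(2)}$ be the two smallest entries of $z$, and let $i_0$ be an action of cost $z_{(1)}$. Set
$$\omega=z_{(2)}-z_{(1)},\qquad d_i=(z_i-z_{(2)})_+,\qquad \mu=\max_i d_i.$$
In the single-stage scenario, $z_{(1)}=0$, we may take $i_0=y$, and $\omega=\min_j c_j(x,y)$.

**Lemma 3.1.** *For every $z\in[0,1]^N$ and every action $i$,*
$$z_i=z_{(1)}+\omega\,1_{i\ne i_0}+d_i,\qquad \omega+\mu=\max_k z_k-\min_k z_k.$$

The term $\omega 1_{i\ne i_0}$ is an ordinary classification loss, which we replace by a comp-sum loss. For the term $d_i$, we penalize the mass placed on expensive actions. No term then asks two correct actions to receive high scores at once.

**Comp-sum extensions.** For $q\in[0,1]$, define
$$\mathsf L_q(h,x,y)=\omega\,\Psi_q(p_{i_0})+\sum_{i=1}^N d_i\,\phi_q(p_i)+\mu\,\chi_q(p_{\max}),\tag{2}$$
where
$$\phi_0(t)=\big(\log(9Nt)\big)_+,\quad\chi_0=0,\qquad\text{and}\qquad\phi_q(t)=\frac{t^q}{q},\quad\chi_q(t)=\frac{1-(2t-1)_+^2}{q}\quad(q>0).$$
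In particular, the single-stage logistic surrogate is
$$\mathsf L_0=-\omega\log p_y+\sum_{i\ne y}(z_i-\omega)\big(\log(9Np_i)\big)_+.$$

When every expert has cost one, $\mathsf L_q$ equals $\Psi_q(p_y)$, exactly as (1) does. This fixes its normalization.

The key property is that $\phi_q+\Psi_q$ is constant: everywhere for $q>0$, and above the level $1/(9N)$ for $q=0$. In that range, the first two terms of (2) combine, so that the conditional error distinguishes actions only through their expected costs.

**Gated losses.** A *gate* is a continuous function $w:[0,1]\to[0,1]$ with $w(1)=1$. Define
$$\mathsf L^w(h,x,y)=1-w(\|p\|_2^2)\big(1-\langle z,p\rangle\big),\qquad \kappa_w=\Big(1-\max_{t\in[1/N,1]}w(t)(1-t)\Big)^{-1}.\tag{3}$$
This loss takes values in $[0,1]$, and $\kappa_w\le N$. The gate $w\equiv1$ gives $\mathsf L_{\rm mae}$. Our main choice is
$$w_k(t)=\big(1-(1-2t)_+^2\big)^k,\qquad k=1,2,\dots,$$
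which changes $\mathsf L_{\rm mae}$ only where $\|p\|_2^2<1/2$.

### 3.2. Realizable $\mathcal H$-Consistency

**Theorem 3.2.** *Let $\mathcal H$ be closed under scaling and let the distribution be realizable. Then, for every $h\in\mathcal H$, every $q\in[0,1]$ and every gate $w$,*
$$\mathcal E_{\mathsf L_{\rm def}}(h)\le2\big(\mathcal E_{\mathsf L_q}(h)-\mathcal E^*_{\mathsf L_q}(\mathcal H)\big),\qquad \mathcal E_{\mathsf L_{\rm def}}(h)\le\kappa_w\big(\mathcal E_{\mathsf L^w}(h)-\mathcal E^*_{\mathsf L^w}(\mathcal H)\big).$$
*In particular, $\mathsf L_q$ and $\mathsf L^w$ are realizable $\mathcal H$-consistent.*

See Appendix B.2 for the proof.

### 3.3. $\mathcal H$-Consistency Bounds

Our first main result covers the whole family (2) with a single bound.

**Theorem 3.3.** *Let $\mathcal H$ be symmetric and complete. For every $q\in[0,1]$, all costs, all distributions and all $h\in\mathcal H$,*
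$$\operatorname{Reg}_{\mathsf L_{\rm def}}(h)\le\sqrt{2\operatorname{Reg}_{\mathsf L_q}(h)}.$$

The proof is in Appendix B.4. To our knowledge, no extension of the losses with $q<1$ was known to have both guarantees for general costs, even with one expert. The bound also avoids the factor $(n+1)^q$ in the single-expert result of Mao et al. (2024b).

For $q>0$, the loss $\mathsf L_q$ is continuously differentiable in the scores, since $(2p_{\max}-1)_+^2=\sum_i(2p_i-1)_+^2$. The loss $\mathsf L_0$ has a kink. Appendix B.6 gives a continuously differentiable logistic variant with the same guarantees and with all partial derivatives in $[-1,1]$.

Our second main result improves the linear bound. Say that a loss has *no spurious local minima* if, for all costs and conditional distributions, every local minimizer of its conditional error over $p\in\Sigma$ is a global minimizer. The loss $\mathsf L_{\rm mae}$ has this property because it is linear in $p$.

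**Theorem 3.4.** *Let $\mathcal H$ be symmetric and complete. For every gate $w$, all costs, all distributions and all $h\in\mathcal H$,*
$$\operatorname{Reg}_{\mathsf L_{\rm def}}(h)\le\kappa_w\operatorname{Reg}_{\mathsf L^w}(h).$$
*For $w=w_k$, we have $\kappa_w\le\min\{N,\,2+1/k\}$, and $\mathsf L^w$ is continuously differentiable with no spurious local minima. For $w(t)=t^k$, we have $\kappa_w\le1+1/k$.*

The proof is in Appendix B.5. The case $w\equiv1$ is the bound of MMZ. Theorem 6.3 shows that any factor below $2$ forces spurious local minima.

## 4. Two-Stage Multiple-Expert Deferral

Formulas (2) and (3) make sense for any cost vector. They therefore define two-stage surrogates, with $N=n_e$ and $z_j=c_j(x,y)$.

**Theorem 4.1.** *Let $n_e\ge2$ and let the costs in $[0,1]$ be arbitrary. Theorems 3.2, 3.3 and 3.4 hold with $(\mathcal R,\mathsf L_{\rm tdef})$ in place of $(\mathcal H,\mathsf L_{\rm def})$. Moreover, suppose that $\mathcal R$ is symmetric and complete and that $\max_j c_j-\min_j c_j\le D$ everywhere, with $D>0$. Then*
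$$\operatorname{Reg}_{\mathsf L_{\rm tdef}}(r)\le\sqrt{2D\operatorname{Reg}_{\mathsf L_q}(r)}\qquad\text{for all }q\in[0,1].$$

See Appendix C. With zero-one costs, $\mathsf L_q$ equals the two-stage surrogate of MMZ on every example with exactly one correct expert.

The new bound is smaller even where theirs applies. For $q<1$, they obtain $\Gamma(t)=2\sqrt{n_e^q\,\overline C\,t}$, where the weights $\sum_{j'\ne j}c_{j'}-n_e+2$ are required to lie in $[0,\overline C]$. Differences of these weights are differences of costs, so we may take $D=\overline C$.

## 5. Enhanced Bounds under Low-Noise Assumptions

Let $\bar z_i(x)=\mathbb E[z_i\mid x]$. Let $\gamma(x)$ be the smallest positive value of $\bar z_i(x)-\min_k\bar z_k(x)$, or $+\infty$ if there is none. This margin is at least the one used by MMZ, and it stays positive when several experts are optimal.

**Theorem 5.1.** *Let $\mathcal H$ be symmetric and complete. Suppose that $\mathbb P[\gamma(X)\le t]\le B_0t^{\alpha/(1-\alpha)}$ for all $t>0$, where $B_0>0$ and $\alpha\in[0,1)$. Then, for all $q\in[0,1]$ and $h\in\mathcal H$,*
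$$\operatorname{Reg}_{\mathsf L_{\rm def}}(h)\le2B_0^{\frac{1-\alpha}{2-\alpha}}\big(2\operatorname{Reg}_{\mathsf L_q}(h)\big)^{\frac1{2-\alpha}}.$$
*The same holds in the two-stage scenario.*

The proof, in Appendix D, combines our conditional bound with the splitting argument of Bartlett et al. (2006).

## 6. Lower Bounds

The results of this section concern the single-stage scenario and hold for every $n\ge2$ and $n_e\ge1$. They are proved in Appendix E. The first shows that Theorem 3.3 could not follow from a sharper analysis of the losses (1).

**Theorem 6.1.** *For every $q\in[0,1)$, there are constant costs for which $\mathsf L_q^{\rm MMZ}$ is not Bayes-consistent.*

The constant in Theorem 3.3 is optimal at both ends of the family. In between, the bound is within a factor $\sqrt{2\log2}<1.18$ of the best square-root bound.

**Theorem 6.2.** *Let $\mathsf L$ equal $\Psi_q(p_y)$ whenever all experts have cost one. If $\mathsf L$ admits the bound $\Gamma(t)=\sqrt{Kt}$ for $\mathcal H_{\rm all}$ and all costs, then $K\ge1/\log2$. If $q\in\{0,1\}$, then $K\ge2$.*

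Finally, the factors in Theorem 3.4 are optimal as $k\to\infty$.

**Theorem 6.3.** *Let $\mathsf L=\Lambda(p,y,z)$ take values in $[0,1]$ and be continuous in $p\in\Sigma$. Suppose that it admits the bound $\Gamma(t)=\kappa t$ for $\mathcal H_{\rm all}$ and all costs. Then:*

1. *$\kappa\ge1$.*
2. *If $\mathsf L$ has no spurious local minima, then $\kappa\ge2$.*
3. *If $\Lambda$ is convex in $p$ and $\Lambda(e_i,y,z)=0$ whenever $z_i=0$, then $\kappa\ge n_e+2$.*

Part 3 applies to $\mathsf L_{\rm mae}$ and explains why its factor grows with the number of experts.

## 7. Future Work

This paper is theoretical, and the new losses have not been tested empirically. They are non-convex in the scores, as are the losses (1). The statement about local minima concerns the conditional error of the gated losses, not the parameters of a network.

The correction terms in (2) can be of order $N$ for $q=0$ and $N^{1-q}/q$ for $q>0$. We do not know whether a logistic extension with corrections of order $\log N$ can have both guarantees.

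## 8. Conclusion

Every comp-sum loss from the logistic loss to the mean absolute error extends to a realizable $\mathcal H$-consistent deferral surrogate with the bound $\sqrt{2t}$, for arbitrary costs and in both scenarios. Among $[0,1]$-valued softmax surrogates without spurious local minima, the infimum of the linear factor is exactly $2$.

## A. Related work

Mozannar and Sontag (2020) introduced a Bayes-consistent cross-entropy surrogate for deferral. Verma et al. (2023) and Mao et al. (2024a) extended it to several experts. These losses reward every correct action and are not realizable $\mathcal H$-consistent. The closest results to ours are those of Mao et al. (2024b) and MMZ.

More recently, Liu et al. (2026a) proposed rewarding only the most confident correct expert, and proved consistency under a condition on the experts. Montreuil et al. (2026) obtain the excess error bound $\sqrt{2t}$ with a softmax classifier and one unit-weight logistic head per expert. That loss must fit the correctness of every expert, so it need not vanish along rescalings of a perfect deferral rule. Liu et al. (2026b) train several classifiers together with a router and prove linear bounds whose factors grow with the numbers of models and classes. Cao et al. (2025) and Mohri and Zhong (2026) construct smooth surrogates with linear bounds for classification and structured prediction.

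Several of our ingredients have precedents. Penalizing wrong actions goes back to Lee et al. (2004). Bounding regret by moving mass between two softmax coordinates is a technique of Mao et al. (2023), and the scaling argument for Theorem 3.2 follows Mozannar et al. (2023) and MMZ. The gate and the term $\chi_q$ favor confident predictions, as entropy minimization does (Grandvalet and Bengio, 2004). The threshold in Appendix B.6 is modeled on sparsemax (Martins and Astudillo, 2016).

Ramp losses are known to approximate discrete losses closely (McAllester and Keshet, 2011; Foster and Krishnamurthy, 2018), so a linear factor near one is not surprising by itself. The contribution of Theorems 3.4 and 6.3 is the sharp factor for losses without spurious local minima.

## B. Single-stage multiple-expert deferral: proofs

Throughout this appendix, $z$ is an arbitrary random vector in $[0,1]^N$, with $N\ge2$. We never use its single-stage form.

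### B.1. Proof of Lemma 3.1

For $i=i_0$, we have $d_i=0$, and both sides of the first identity equal $z_{(1)}$. For $i\ne i_0$, we have $d_i=z_i-z_{(2)}$, and the identity follows from the definition of $\omega$. Finally, $\mu=\max_k z_k-z_{(2)}$, which gives the second identity. ∎

### B.2. Proof of Theorem 3.2

Realizability gives $z_{(1)}=0$ almost surely. Let $a=\mathsf h(x)$, so that $p_a=p_{\max}\ge1/N$.

*The surrogates dominate the deferral loss.* If $a\ne i_0$, then $p_{i_0}\le1/2$, so $\Psi_q(p_{i_0})\ge1/2$. Also, $\phi_q(p_a)+\chi_q(p_a)\ge1$. For $q=0$, this holds because $\log9>1$. For $q>0$, it follows from $(2t-1)_+^2\le t\le t^q$. Since $\mu\ge d_a$, Lemma 3.1 gives
$$\mathsf L_q\ge\tfrac12\omega1_{a\ne i_0}+d_a\ge z_a/2.$$
For the gated loss, put $t=\|p\|_2^2\in[1/N,p_a]$. Then
$$\mathsf L^w\ge1-w(t)+w(t)\,t\,z_a\ge z_a\big(1-w(t)(1-t)\big)\ge z_a/\kappa_w.$$

*The best-in-class errors vanish.* Consider $th^*$ as $t\to\infty$, and now let $a=\mathsf h^*(x)$. Almost surely, $p\to e_a$ and $z_a=0$. Hence $d_a=0$, and either $\omega=0$ or $a=i_0$.

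The first term of (2) is therefore $\omega\Psi_q(p_a)$, which is at most $\log N$ and tends to zero. The other terms are uniformly bounded, and they tend to zero because $\phi_q(0^+)=\chi_q(1)=0$. Likewise, $\mathsf L^w\to z_a=0$. Dominated convergence gives $\mathcal E^*_{\mathsf L_q}(\mathcal H)=\mathcal E^*_{\mathsf L^w}(\mathcal H)=0$.

Taking expectations in the two displayed inequalities completes the proof. ∎

### B.3. Simplified notation

Fix $h$ and $x$. Let $a=\mathsf h(x)$, and let $b$ minimize $\bar z_i=\mathbb E[z_i\mid x]$. Since all score vectors are attainable, the conditional regret of the deferral loss is
$$\delta=\bar z_a-\bar z_b\in[0,1].$$
Write $C(p)$ for the conditional error of the surrogate and $\rho$ for its conditional regret. Then $\rho\ge C(p)-C(p')$ for every $p'\in\Sigma$ with positive entries. When $C$ is continuous on $\Sigma$, this extends to every $p'\in\Sigma$. We may assume $\delta>0$, so that $a\ne b$.

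Define
$$A_i=\mathbb E[\omega1_{i=i_0}\mid x],\quad B_i=\mathbb E[d_i\mid x],\quad\nu_i=A_i-B_i,\quad W=\sum_iA_i,\quad M=\mathbb E[\mu\mid x].$$
Lemma 3.1 gives $\bar z_i=\mathbb E[z_{(1)}\mid x]+W-\nu_i$. Consequently,
$$\nu_b=\max_i\nu_i,\quad\delta=\nu_b-\nu_a,\quad\sum_i(\nu_i)_+\le W,\quad\nu_i\ge-M,\quad W+M\le1.\tag{4}$$
Finally, set
$$u=p_a\ge1/N,\qquad v=p_b\le u,\qquad m=(\nu_a+\nu_b)/2\le1/2.$$

### B.4. Proof of Theorem 3.3

We prove that
$$\rho\ge\delta^2/2.\tag{5}$$
The theorem then follows from $\mathbb E[\delta]\le\sqrt{\mathbb E[\delta^2]}\le\sqrt{2\,\mathbb E[\rho]}$.

#### Case I: $q=0$

Let $\epsilon=1/(9N)$, so that $u\ge9\epsilon$. We have
$$C(p)=\sum_i g_i(p_i),\qquad g_i(t)=-A_i\log t+B_i\phi_0(t).$$
On $[\epsilon,1]$, the function $g_i$ equals $-\nu_i\log t$ plus a constant. On $(0,\epsilon]$, it is non-increasing. Thus $g_b(v)\ge g_b(\bar v)$, where $\bar v=\max\{v,\epsilon\}\le u$.

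Replace $(p_a,p_b)$ by any pair $(u',v')$ with $u',v'\ge\epsilon$ and $u'+v'=u+v$. Using $\nu_a=m-\delta/2$, $\nu_b=m+\delta/2$ and $u\ge\bar v$, we obtain
$$\rho\ge\nu_a\log\frac{u'}u+\nu_b\log\frac{v'}{\bar v}\ge m\log\frac{u'v'}{u\bar v}+\frac\delta2\log\frac{v'}{u'}.\tag{6}$$

**(a) $m<0$.** Take $u'=\epsilon$ and $v'=u+v-\epsilon\ge8\epsilon$. Then
$$u\bar v-u'v'\ge(u-\epsilon)(\bar v-\epsilon)\ge0.$$
The first term on the right of (6) is therefore non-negative, and $\rho\ge\frac\delta2\log8\ge\delta^2/2$.

**(b) $m\ge0$.** Let $P=(u+v)/2$, and take $u'=P(1-\tanh\delta)$ and $v'=P(1+\tanh\delta)$. This pair is admissible because $P\ge1/(2N)$ and $1-\tanh\delta\ge2/(e^2+1)>2/9$.

We have $P^2\ge u\bar v$. If $v\ge\epsilon$, this is the AM–GM inequality. Otherwise, $P^2\ge u^2/4\ge u\epsilon$.

Since $u'v'=P^2/\cosh^2\delta$ and $v'/u'=e^{2\delta}$, inequality (6) gives
$$\rho\ge-2m\log\cosh\delta+\delta^2\ge\delta^2/2.$$
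The last step uses $2m\le1$ and $\log\cosh\delta\le\delta^2/2$.

#### Case II: $q\in(0,1]$

Now
$$C(p)=\frac{W-F(p)}q+M\chi_q(p_{\max}),\qquad F(p)=\sum_i\nu_ip_i^q,$$
which is continuous on $\Sigma$. The function $\chi_q$ is non-increasing, vanishes at $1$, and satisfies $q\chi_q(t)\ge1-t^q$. In particular,
$$p'_{\max}\ge u\quad\Longrightarrow\quad q\big(C(p)-C(p')\big)\ge F(p')-F(p).\tag{7}$$

**(a) $\nu_a<0$.** We compare $p$ with two points.

First, move all the mass of $a$ to $b$. By concavity, $I=(u+v)^q-v^q$ lies in $[(2^q-1)u^q,\,u^q]$. Thus (7) gives
$$q\rho\ge\nu_bI-\nu_au^q\ge\delta I\ge\delta(2^q-1)u^q.\tag{8}$$

Second, compare with the vertex $e_b$. If $\nu_b>0$, then $F(p)\le Wu^q$ by (4). If $\nu_b\le0$, then $F(p)\le\nu_b\sum_ip_i^q\le\nu_b$. In both cases, $\nu_b-F(p)\ge(\nu_b)_+-Wu^q$. Using (4) again,
$$q\rho\ge\nu_b-F(p)+M(1-u^q)\ge(\nu_b)_++M-u^q\ge\delta-u^q.\tag{9}$$

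Add $\delta(2^q-1)$ times (9) to (8). Since $1+\delta(2^q-1)\le2^q$, we get $2^q q\rho\ge(2^q-1)\delta^2$. Hence $\rho\ge\Psi_q(1/2)\,\delta^2\ge\delta^2/2$.

**(b) $\nu_a\ge0$ and $u\ge m$.** Let $\theta=\delta/(2m)\in(0,1]$, so that $\nu_a=m(1-\theta)$ and $\nu_b=m(1+\theta)$.

If $v<(1-\theta)u$, swap $p_a$ and $p_b$. By (7),
$$\rho\ge\frac{\delta(u^q-v^q)}q\ge\delta u^q\Psi_q(1-\theta)\ge\delta m\theta=\frac{\delta^2}2.$$

If $v\ge(1-\theta)u$, move mass $\theta u$ from $a$ to $b$. Then $p'_b\ge u$, so (7) applies. By concavity, $(v+\theta u)^q-v^q\ge u^q((1+\theta)^q-1)$. Therefore
$$q\rho\ge mu^q\big[(1+\theta)^{1+q}+(1-\theta)^{1+q}-2\big].$$
The bracket and its first derivative vanish at $\theta=0$. Its second derivative on $[0,1)$ is at least $2q(1+q)$, by convexity of $t^{q-1}$. So the bracket is at least $q(1+q)\theta^2$, and
$$\rho\ge(1+q)\,m^{q-1}\frac{\delta^2}4\ge\frac{1+q}{2^q}\cdot\frac{\delta^2}2\ge\frac{\delta^2}2.$$
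Here we used $u\ge m$, $m\le1/2$ and $2^q\le1+q$.

This argument shows that $C(p)-\min_\Sigma C\ge\delta^2/2$ for every $p\in\Sigma$ with $p_a=p_{\max}\ge m$.

**(c) $\nu_a\ge0$ and $u<m$.** We reduce to (b). Set $p'_a=p'_b=m$, and multiply all other coordinates by
$$\lambda=\frac{1-2m}{1-u-v}\in[0,1).$$
Then $p'\in\Sigma$ and $p'_a=p'_{\max}=m>u$.

By concavity of $t^q$, the contribution of $a$ and $b$ to $F$ increases by
$$m(2m^q-u^q-v^q)+\tfrac\delta2(u^q-v^q)\ge qm^q(2m-u-v).$$
By (4), the other coordinates contribute at most $(1-2m)u^q$ to $F(p)$. Their contribution is multiplied by $\lambda^q$, so it decreases by at most
$$(1-\lambda^q)(1-2m)u^q=\lambda(1-\lambda^q)(1-u-v)u^q\le qu^q(2m-u-v).$$
The last step uses $\lambda(1-\lambda^q)\le q(1-\lambda)$, which is the tangent inequality for $\lambda^{1+q}$ at $1$.

Since $u<m$, we conclude that $F(p')\ge F(p)$, and so $C(p')\le C(p)$ by (7). Applying (b) to $p'$ proves (5). ∎

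### B.5. Proof of Theorem 3.4

*The bound.* Let $\pi_i=1-\bar z_i\in[0,1]$ and $t=\|p\|_2^2$. Then $C(p)=1-G(p)$, where $G(p)=w(t)\langle\pi,p\rangle$. The maximum of $G$ is $\pi_b$, attained at $e_b$. Since $\langle\pi,p\rangle\le\pi_b-p_a\delta$, $\pi_b\ge\delta$ and $p_a\ge t\ge1/N$,
$$\rho\ge\pi_b(1-w(t))+w(t)p_a\delta\ge\delta\big(1-w(t)(1-t)\big)\ge\delta/\kappa_w.$$
Taking expectations gives the bound.

*The constants.* For $t\ge1/2$, we have $w_k(t)(1-t)\le1/2$. For $t<1/2$, put $\xi=1-2t$. Then
$$w_k(t)(1-t)=\tfrac12(1-\xi^2)^k(1+\xi)\le\tfrac12e^{\xi-k\xi^2}\le\tfrac12e^{1/(4k)}\le\frac{k+1}{2k+1}.$$
The last step uses $\log\frac{2k+2}{2k+1}\ge\frac1{2k+2}\ge\frac1{4k}$. Hence $\kappa_{w_k}\le2+1/k$. Similarly, $t^k(1-t)\le1/(k+1)$ gives $\kappa_w\le1+1/k$ for $w(t)=t^k$.

*Local minima.* The gate $w_k$ is continuously differentiable. It is strictly increasing on $[0,1/2]$, and it equals $1$ with zero derivative on $[1/2,1]$.

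Let $p$ be a local maximizer of $G$. If $\pi=0$, there is nothing to prove. Otherwise $\langle\pi,p\rangle>0$, since moving toward $e_b$ would improve on the value zero.

Suppose that $\|p\|_2^2<1/2$. Then $p$ has at least three positive coordinates. So there is a vector $\zeta\ne0$, supported on these coordinates, with $\sum_i\zeta_i=0$ and $\langle\pi,\zeta\rangle=0$. Choose its sign so that $\langle p,\zeta\rangle\ge0$. A small step along $\zeta$ stays in $\Sigma$, preserves $\langle\pi,p\rangle$, and strictly increases $\|p\|_2^2$. It therefore increases $G$, a contradiction.

Thus $\|p\|_2^2\ge1/2$. The derivative of $G$ in the direction $e_b-p$ is then $\pi_b-\langle\pi,p\rangle$, and it must be non-positive. Hence $G(p)=\pi_b$, and $p$ is a global maximizer. ∎

### B.6. A differentiable logistic variant

Let $f(t)=t$ for $t\ge1$ and $f(t)=e^{t-1}$ for $t<1$. Then $f$ is continuously differentiable, $f(t)\ge t$, and $0<f'\le1$. Let $\tau(s)$ be the unique solution of $\sum_if(s_i-\tau)=4N$, and define
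$$\widetilde{\mathsf L}_0=-\omega\log p_{i_0}+\sum_id_if(s_i-\tau(s)).$$

**Theorem B.1.** *The loss $\widetilde{\mathsf L}_0$ is continuously differentiable in $s$, with partial derivatives in $[-1,1]$. Theorems 3.2 and 3.3 hold with $\widetilde{\mathsf L}_0$ in place of $\mathsf L_0$.*

*Proof.* The implicit function theorem gives differentiability. Write $f'_i=f'(s_i-\tau)$ and $\bar d=\sum_if'_id_i/\sum_if'_i$. The derivative in $s_i$ is $\omega(p_i-1_{i=i_0})+f'_i(d_i-\bar d)$. Its absolute value is at most $\omega+\mu\le1$.

The top action $a$ satisfies $4\le f(s_a-\tau)\le4N$, and hence $f(s_a-\tau)=s_a-\tau$. It follows that $f(s_i-\tau)\le f(4N-(s_a-s_i))\le4N$. If $s_i<s_a$, the middle expression tends to zero as the scores are scaled up. Appendix B.2 therefore applies.

It remains to prove (5). The loss is invariant under a common shift of the scores, so assume $\tau(s)=0$. With $Z=\sum_ie^{s_i}$, the conditional error is
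$$W\log Z+\sum_i\big(B_if(s_i)-A_is_i\big).$$
Let $\ell=(s_a+f(s_b))/2\ge2$. Replace $(s_a,s_b)$ by $(s'_a,s'_b)=(\ell-\delta,\ell+\delta)$. Both new scores are at least $1$, so $\sum_if(s_i)$ is unchanged and $\tau$ remains zero.

Put $\xi=s_a-s'_a=s'_b-f(s_b)$. Since $f(s_b)\le s_a$, we have $\xi\ge\delta$. As $B_bf(s_b)-A_bs_b\ge-\nu_bf(s_b)$, the sum in the conditional error decreases by at least $(\nu_b-\nu_a)\xi\ge\delta^2$.

Next, $e^{s_a}+e^{s_b}\ge2e^\ell$. If $s_b\ge1$, this is the AM–GM inequality. Otherwise it follows from $\ell\le(s_a+1)/2\le s_a-3/2$. The new pair contributes $2e^\ell\cosh\delta$ to $Z$, so $Z$ grows by a factor of at most $\cosh\delta$. Therefore
$$\rho\ge\delta^2-W\log\cosh\delta\ge\delta^2/2.\qquad∎$$

## C. Two-stage multiple-expert deferral: proofs

**Proof of Theorem 4.1.** Appendix B holds for arbitrary cost vectors, which proves the first assertion.

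For the second, replace $z$ by $(z-z_{(1)}\mathbf 1)/D\in[0,1]^N$. This divides $\omega$, $d_i$ and $\mu$ by $D$, so it divides $\rho$ by $D$. It also divides $\delta$ by $D$. Inequality (5) for the new costs therefore reads $\delta^2\le2D\rho$. Taking expectations and applying Jensen's inequality completes the proof. ∎

## D. Enhanced bounds under low-noise assumptions: proofs

**Proof of Theorem 5.1.** Fix $t>0$. If $0<\delta\le t$, then $\gamma(x)\le t$. If $\delta>t$, then $\delta\le\delta^2/t$. Hence $\delta\le t1_{\gamma(x)\le t}+\delta^2/t$.

Put $Q=2\operatorname{Reg}_{\mathsf L_q}(h)$, which we may assume finite. By (5),
$$\mathbb E[\delta]\le B_0t^{1/(1-\alpha)}+Q/t.$$
If $Q>0$, choose $t=(Q/B_0)^{(1-\alpha)/(2-\alpha)}$. If $Q=0$, let $t\to0$. ∎

## E. Lower bounds: proofs

All distributions in this appendix are concentrated on a single input.

### E.1. Proof of Theorem 6.1

Let labels $1$ and $2$ each have probability $1/2$. Give the first expert the constant cost $c$ defined by $c/(1-c)=(2/3)^{1-q}$, and give every other expert cost one. Since $c<1/2$, the optimal action is to defer to the first expert.

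The conditional error of (1) is
$$C(p)=\tfrac12\sum_{y=1}^2\big[c\Psi_q(p_y)+(1-c)\Psi_q(p_y+p_{n+1})\big].$$
Put $t=(p_1+p_2)/2$, so that $p_{n+1}\le1-2t$. Since $\Psi_q$ is convex and decreasing,
$$C(p)\ge g(t):=c\Psi_q(t)+(1-c)\Psi_q(1-t).$$
Equality holds when $p_1=p_2=t$ and $p_{n+1}=1-2t$.

The function $g$ is convex, and $g'(2/5)=0$ by the choice of $c$. Softmax vectors converging to $p_1=p_2=2/5$, $p_{n+1}=1/5$ therefore form a minimizing sequence. They eventually predict label $1$ or $2$, with excess deferral error $1/2-c>0$. ∎

### E.2. Proof of Theorem 6.2

Give all experts cost one. Let labels $1$ and $2$ have probabilities $(1-\delta)/2$ and $(1+\delta)/2$. Let $p\to(e_1+e_2)/2$, with action $1$ strictly on top. The deferral regret is $\delta$.

For $\delta=1$, the surrogate regret tends to $\Psi_q(1/2)$. Hence $K\ge1/\Psi_q(1/2)\ge1/\log2$, and $K\ge2$ when $q=1$.

For $q=0$, the surrogate regret tends to
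$$\tfrac{1+\delta}2\log(1+\delta)+\tfrac{1-\delta}2\log(1-\delta)=\tfrac{\delta^2}2+O(\delta^4).$$
Letting $\delta\to0$ gives $K\ge2$. ∎

### E.3. Proof of Theorem 6.3

Any $p\in\Sigma$ with $p_i=p_{\max}$ is a limit of softmax vectors whose unique top action is $i$. By continuity, the assumed bound gives
$$\bar z_i-\min_k\bar z_k\le\kappa\big(C(p)-\min_\Sigma C\big)\qquad\text{whenever }p_i=p_{\max}.\tag{10}$$

**Part 1.** Take a deterministic label, and let $p=e_i$ for a wrong label $i$. The left side of (10) is $1$, and the right side is at most $\kappa$.

**Part 2.** Give all experts cost one. For $y\in\{1,2\}$, let $G_y(p)\in[0,1]$ be the loss at label $y$ minus its minimum over $\Sigma$. Define
$$R=\{p\in\Sigma:p_1=p_{\max}\},\qquad U=\{p\in\Sigma:p_1>p_i\text{ for all }i\ne1\}.$$
Applying (10) to the two deterministic labels gives $G_1\ge1/\kappa$ outside $U$ and $G_2\ge1/\kappa$ on $R$. In particular, a minimizer $p^0$ of $G_1$ lies in $U$.

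Suppose that $\kappa<2$. By Part 1, we can choose $\eta\in(1/2,1/\kappa)\subseteq(1/2,1)$. Give label $2$ probability $\eta$ and label $1$ probability $1-\eta$. Up to an additive constant, the conditional error is $G=(1-\eta)G_1+\eta G_2$.

On $R\setminus U$, we have $G\ge1/\kappa$, whereas $G(p^0)\le\eta<1/\kappa$. The minimum of $G$ over the compact set $R$ is therefore attained in $U$. Since $U\subset R$ is open in $\Sigma$, this point is a local minimizer over $\Sigma$.

Its top action is $1$, whose deferral regret is $2\eta-1>0$. By (10), the point is not a global minimizer. So $\mathsf L$ has a spurious local minimum.

**Part 3.** Let the label be $1$, and give all experts cost zero. Let $p$ be uniform on labels $1$ and $2$ and the $n_e$ experts. Among these $n_e+2$ actions, only action $2$ has positive cost, so convexity gives $C(p)\le1/(n_e+2)$. Inequality (10) with $i=2$ yields $\kappa\ge n_e+2$. ∎
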